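\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\order}{{\cal O}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{\bf A Short Proof of the Ornstein-Uhlenbeck Law\\
for Separable Networks with Finitely Many Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the result of Castellanos, Coolen and Viana that the leading finite size corrections to the overlaps of a separable recurrent neural network form a time-dependent Ornstein-Uhlenbeck process. The setting is that of a fixed number of patterns, non-zero temperature and a bounded time interval. The thresholds are arbitrary, and detailed balance is not required. The proof applies the master equation twice, to a square and to a plane wave. For $N$ neurons it gives the joint characteristic function at any finite set of times up to an error $\order(N^{-1/2})$, provided the rescaled initial deviation and the frozen drift remain bounded. It also applies at zero temperature if the mean-field local fields stay away from zero.
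\end{abstract}

\tableofcontents

\section{Introduction}

Networks of binary neurons with separable interactions have served as solvable models of memory since \cite{hopfield,ags}. When the number $p$ of stored patterns is fixed and the number $N$ of neurons diverges, the overlaps between the network state and the patterns obey closed deterministic equations, whether or not the interactions are symmetric \cite{cr}. The leading correction to these equations was found by Castellanos, Coolen and Viana \cite{ccv}. Their main result is that, over bounded time intervals, the deviation of the overlaps from the mean-field trajectory, multiplied by $\sqrt N$, becomes an Ornstein-Uhlenbeck process with explicit time-dependent coefficients. Its drift contains a `frozen' term, set by the realisation of the patterns and thresholds. Their derivation is formal. It truncates a Kramers-Moyal expansion, following \cite{vankampen}, and replaces conditional averages of single spins by mean-field values.

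The obstacle to a proof is that the overlaps are in general not a Markov process, since the strength of their noise depends on the individual spins. The shortest route that we know in the literature is to enlarge the set of order parameters. One sorts the neurons into sublattices with equal pattern components and thresholds, applies Kurtz's central limit theorem \cite{kurtz} to the sublattice magnetisations, and projects back. That theorem is in turn usually proved by combining a law of large numbers, a functional central limit theorem for the noise, and a continuous mapping argument in path space; see \cite[Ch.~11]{ek}, or \cite{pollett} for a recent instance. For continuously distributed thresholds the enlarged state is infinite-dimensional, and heavier tools come in, such as those developed for related spin systems in \cite{dpdh}. The analysis of the random field Curie-Weiss model in \cite{cdp}, where a frozen drift also appears, assumes finitely many field values. The aim of this paper is to prove the result of \cite{ccv}, for arbitrary thresholds, without sublattices, martingale limit theorems or compactness arguments.

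We use the fact that the individual spins enter the noise strength, to leading order, only through a weighted sum. The limiting law of this sum is not needed: a bound on its size is enough. A single Gronwall inequality, maximised over the weights, bounds all such sums at once, including the overlaps. We then insert into the master equation a plane wave whose wave vector moves so as to cancel the linearised flow. Its average obeys a scalar linear differential equation, up to a remainder that has just been bounded, and the solution is the characteristic function of the Ornstein-Uhlenbeck process. This argument occupies Sections 2 and 3.1, and gives an inequality valid for each $N$, each realisation of the disorder and each initial state. The later sections read off its consequences.

The ingredients have precedents. Combining a moment bound with an equation for a characteristic function is classical for finite-dimensional Markov processes with small steps \cite{kurtz,norman}. Transporting a test function backwards along the limiting dynamics underlies recent quantitative fluctuation theorems \cite{gk,cn}. The single-site mean-field trajectories appear in \cite{ccv}, and normal approximations around such trajectories were proved for discrete-time occupancy processes in \cite{hmp}. Our contribution is to combine these ideas so that the whole calculation can be done with the $p$ non-Markovian overlaps.

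\section{Derivation of a Microscopic Bound}

\subsection{The Model and Two Elementary Relations}

The state of the network is $\sigma\in\{-1,1\}^N$. Neuron $j$ carries a vector $\xi_j\in\{-1,1\}^p$ of pattern components and a threshold $\theta_j\in\mathbb R$. It changes sign at the rate
\begin{equation}
w_j=\tfrac12[1-\sigma_jy_j],\qquad y_j=\tanh\beta h_j,\qquad
h_j=\sum_{j'}J_{jj'}\sigma_{j'}+\theta_j ,
\end{equation}
where $0\le\beta<\infty$ and $J_{jj'}=N^{-1}[1-\Delta\delta_{jj'}]\,\xi_j\cdot A\xi_{j'}$. Here $A$ is any real $p\times p$ matrix, and $\Delta\in\{0,1\}$ determines whether self-interactions are removed. In terms of the overlaps $m=N^{-1}\sum_j\xi_j\sigma_j$ we have
\begin{equation}
h_j=\xi_j\cdot Am+\theta_j+\order(N^{-1}).
\label{field}
\end{equation}
Until Section 3.2 the patterns, the thresholds and the initial state $\sigma(0)$ are arbitrary and fixed, and $\bra\cdots\ket$ denotes an average over the dynamics. Times lie in a fixed interval $[0,\tau]$. All constants, written as $C$ or implied by $\order$, depend only on $p$, $A$, $\beta$ and $\tau$, and from Section 3 onwards also on the wave vectors chosen there. A dagger denotes transposition.

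Let $F_j$ flip spin $j$, and define for an observable $f(\sigma,t)$
\[
\Lambda f=\partial_tf+\sum_jw_j(\sigma)\,[f(F_j\sigma,t)-f(\sigma,t)].
\]
The master equation says that $\frac d{dt}\bra f\ket=\bra\Lambda f\ket$. By the Markov property it also holds conditionally on the past. Thus, if $Z$ is a bounded function of the history up to a time $r$,
\begin{equation}
\frac d{dt}\bra Zf\ket=\bra Z\,\Lambda f\ket\qquad(t>r).
\label{master}
\end{equation}
For a single spin, $\Lambda\sigma_j=-2\sigma_jw_j=y_j-\sigma_j$. Flipping spin $j$ changes a real linear observable $X=\epsilon_0(t)+\sum_{j=1}^N\epsilon_j(t)\sigma_j$ by $-2\epsilon_j\sigma_j$. Since $0\le w_j\le1$ and $e^{ix}=1+ix-\frac12x^2+\order(|x|^3)$, we get
\begin{align}
\Lambda X^2&=2X\,\Lambda X+4\sum_jw_j\epsilon_j^2,
\label{square}\\
\Lambda e^{iX}&=e^{iX}\Big\{i\Lambda X-2\sum_jw_j\epsilon_j^2+\order\Big(\sum_j|\epsilon_j|^3\Big)\Big\}.
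\label{wave}
\end{align}

\subsection{Expansion around the Mean-Field Trajectory}

Let $\bra\cdots\ket_{\xi,\theta}$ be the average over a probability distribution on $\{-1,1\}^p\times\mathbb R$, to be thought of as the limiting distribution of the pairs $(\xi_j,\theta_j)$. Let $m^*(t)$ be a solution of the mean-field equation, and $q$ the rescaled deviation from it:
\begin{equation}
\dot m^*=\bra\xi\tanh\beta[\xi\cdot Am^*+\theta]\ket_{\xi,\theta}-m^*,
\qquad q=\sqrt N\,[m-m^*(t)].
\label{meanfield}
\end{equation}
The deterministic counterparts of $h_j$, $y_j$ and $\sigma_j$ are
\[
h_j^*=\xi_j\cdot Am^*+\theta_j,\qquad y_j^*=\tanh\beta h_j^*,\qquad
\sigma_j^*(t)=e^{-t}\sigma_j(0)+\int_0^t\!ds\;e^{s-t}y_j^*(s),
\]
so that $\dot\sigma_j^*=y_j^*-\sigma_j^*$ and $|\sigma_j^*|\le1$. With $\chi_j=\beta[1-(y_j^*)^2]$, the coefficients of our process will be
\begin{align}
K_N(t)&=\sqrt N\Big\{\bra\xi\tanh\beta[\xi\cdot Am^*+\theta]\ket_{\xi,\theta}-\frac1N\sum_j\xi_jy_j^*\Big\},
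\label{K}\\
L_N(t)&=I-\frac1N\sum_j\chi_j\,\xi_j\xi_j^\dag A,\qquad
D_N(t)=\frac1N\sum_j[1-\sigma_j^*y_j^*]\,\xi_j\xi_j^\dag .
\label{LD}
\end{align}
Both matrices are $\order(1)$, and $D_N$ is non-negative definite. The vector $K_N$ is the frozen term. We measure its size, together with that of the initial deviation, by
\[
\kappa=1+|q(0)|+\int_0^\tau\!dt\;|K_N(t)|.
\]

By (\ref{field}) we have $h_j-h_j^*=N^{-1/2}\xi_j\cdot Aq+\order(N^{-1})$. The first two derivatives of $\tanh$ are bounded, so in every state $\sigma$
\begin{equation}
y_j-y_j^*=\order\Big(\frac{1+|q|}{\sqrt N}\Big),\qquad
y_j-y_j^*=\frac{\chi_j\,\xi_j\cdot Aq}{\sqrt N}+\order\Big(\frac{1+|q|^2}N\Big).
\label{taylor}
\end{equation}
Together with $\Lambda\sigma_j=y_j-\sigma_j$ and (\ref{meanfield}) this gives
\begin{equation}
\Lambda q=-K_N-q+\frac1{\sqrt N}\sum_j\xi_j[y_j-y_j^*]
=-K_N-L_Nq+\order\Big(\frac{1+|q|^2}{\sqrt N}\Big).
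\label{drift}
\end{equation}

\subsection{Size of the Fluctuations}

For non-random weights $c=(c_1,\ldots,c_N)$ we put
\[
X_c=\frac1{\sqrt N}\sum_jc_j[\sigma_j-\sigma_j^*],\qquad
v(t)=\max_{c\in[-1,1]^N}\bra X_c^2(t)\ket .
\]
The function $v$ is continuous, and it controls $q$. Indeed, $q=N^{-1/2}\sum_j\xi_j[\sigma_j-\sigma_j^*]+b$, where the deterministic vector $b=\sqrt N[N^{-1}\sum_j\xi_j\sigma_j^*-m^*]$ obeys $\dot b=-b-K_N$ and $b(0)=q(0)$. Hence $|b|\le\kappa$ and
\[
\bra|q|^2\ket\le2pv+2\kappa^2 .
\]
Conversely, for fixed $c\in[-1,1]^N$, the first estimate in (\ref{taylor}) gives
\[
\Lambda X_c=-X_c+\frac1{\sqrt N}\sum_jc_j[y_j-y_j^*]=-X_c+\order(1+|q|).
\]
By (\ref{square}), therefore,
\[
\Lambda X_c^2\le-2X_c^2+C|X_c|(1+|q|)+4\le C'(1+|q|^2).
\]
We average, integrate from $X_c(0)=0$, and maximise over $c$. The result is $v(t)\le C\int_0^tds\,[\kappa^2+v(s)]$, and Gronwall's inequality yields
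\begin{equation}
v(t)\le C\kappa^2,\qquad\bra|q(t)|^2\ket\le C\kappa^2\qquad(0\le t\le\tau).
\label{bound}
\end{equation}
For bounded $\kappa$ this already proves the mean-field law, with corrections $\order(N^{-1/2})$.

\section{Description via Characteristic Functions}

\subsection{Derivation of the Gaussian Law}

We first write down the target. The Ornstein-Uhlenbeck process with coefficients $K(t)$, $L(t)$, $D(t)$ is the solution of $dQ=-[K+LQ]dt+\sqrt{2D}\,dB$, where $B$ is a standard Brownian motion in $\mathbb R^p$, independent of $Q(0)$. With the propagator defined by $\dot G=-LG$ and $G(0)=I$, it is
\begin{equation}
Q(t)=G(t)\Big\{Q(0)+\int_0^tG^{-1}(s)\big[-K(s)\,ds+\sqrt{2D(s)}\,dB(s)\big]\Big\}.
\label{OU}
\end{equation}
Choose times $t_1,\ldots,t_n\in[0,\tau]$ and wave vectors $k_1,\ldots,k_n\in\mathbb R^p$, and put
\[
u(t)=\sum_{\ell:\;t_\ell\ge t}[G(t_\ell)G^{-1}(t)]^\dag k_\ell .
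\]
Between the times $t_\ell$ this vector obeys $\dot u=L^\dag u$. By (\ref{OU}), $\sum_\ell k_\ell\cdot Q(t_\ell)=u(0)\cdot Q(0)+\int_0^\tau u\cdot[-K\,dt+\sqrt{2D}\,dB]$. For $Q(0)=x$, the joint characteristic function of the $Q(t_\ell)$ is thus
\begin{equation}
\Psi[x,K,L,D]=\exp\Big\{iu(0)\cdot x-\int_0^\tau\!dt\;\lambda(t)\Big\},
\qquad\lambda=iu\cdot K+u\cdot Du .
\label{Psi}
\end{equation}

We now calculate the same quantity for the network. Define $u$ and $\lambda$ with the coefficients $K_N,L_N,D_N$; then $u=\order(1)$, because $L_N=\order(1)$. We apply (\ref{wave}) to $X=u\cdot q$, for which $\epsilon_j=u\cdot\xi_j/\sqrt N$. The last term in (\ref{wave}) is $\order(N^{-1/2})$. In the first term, the motion of $u$ cancels the linear part of (\ref{drift}):
\[
\Lambda X=u\cdot L_Nq+u\cdot\Lambda q=-u\cdot K_N+\order\Big(\frac{1+|q|^2}{\sqrt N}\Big).
\]
In the second term we write $2w_j=[1-\sigma_j^*y_j^*]-y_j^*[\sigma_j-\sigma_j^*]-\sigma_j[y_j-y_j^*]$, and obtain
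\[
2\sum_jw_j\epsilon_j^2=u\cdot D_Nu-\frac{X_c}{\sqrt N}+\order\Big(\frac{1+|q|}{\sqrt N}\Big),
\qquad c_j=(u\cdot\xi_j)^2y_j^* .
\]
Consequently, between the times $t_\ell$,
\begin{equation}
\Lambda e^{iu\cdot q}=-\lambda\,e^{iu\cdot q}+\order\Big(\frac{1+|q|^2+|X_c|}{\sqrt N}\Big).
\label{eigen}
\end{equation}
At each time the weights $c_j$ are non-random and $\order(1)$. By (\ref{bound}), the modulus of the remainder therefore has average $\order(\kappa^2/\sqrt N)$.

It remains to integrate. The function
\[
\phi(t)=\Big\bra\exp\Big\{i\sum_{\ell:\;t_\ell<t}k_\ell\cdot q(t_\ell)\Big\}\;e^{iu(t)\cdot q(t)}\Big\ket
\]
is continuous, since at $t=t_\ell$ the term $k_\ell\cdot q(t_\ell)$ merely moves from the second exponent to the first. It starts at $\phi(0)=e^{iu(0)\cdot q(0)}$, and $\phi(\tau)$ is the joint characteristic function of the $q(t_\ell)$. Between the times $t_\ell$, equations (\ref{master}) and (\ref{eigen}) give
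\[
\dot\phi=-\lambda\phi+\order(\kappa^2/\sqrt N).
\]
Since ${\rm Re}\,\lambda\ge0$, it follows that $\phi(\tau)=\phi(0)\exp[-\int_0^\tau dt\,\lambda]+\order(\kappa^2/\sqrt N)$. Comparison with (\ref{Psi}) completes the proof of the following.

\begin{theorem}
Let $\beta<\infty$. For every $N$, all patterns and thresholds, every initial state, and all $t_1,\ldots,t_n\in[0,\tau]$ and $k_1,\ldots,k_n\in\mathbb R^p$,
\begin{equation}
\Big|\big\bra e^{i\sum_\ell k_\ell\cdot q(t_\ell)}\big\ket-\Psi[q(0),K_N,L_N,D_N]\Big|\le\frac{C\kappa^2}{\sqrt N}.
\label{main}
\end{equation}
Here $\Psi$ is the joint characteristic function of the Ornstein-Uhlenbeck process with coefficients (\ref{K},\ref{LD}), started at $q(0)$. The constant $C$ depends only on $p$, $A$, $\beta$, $\tau$ and $\sum_\ell|k_\ell|$.
\end{theorem}

\subsection{The Limiting Process and its Moments}

Taking $N\to\infty$ only requires continuity of the explicit expression (\ref{Psi}). Let $K$ be integrable, and let $L$ and $D\ge0$ obey the same bounds as $L_N$ and $D_N$. By Gronwall's inequality, replacing $L_N$ by $L$ changes $G$, $G^{-1}$ and hence $u$ by $\order(\int_0^\tau dt\,|L_N-L|)$. The exponential has Lipschitz constant one in the left half plane, so
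\begin{multline}
\big|\Psi[q(0),K_N,L_N,D_N]-\Psi[q(0),K,L,D]\big|\\
\le C\kappa\int_0^\tau\!dt\,\big\{|K_N-K|+|L_N-L|+|D_N-D|\big\}.
\label{continuity}
\end{multline}
We now allow $\sigma(0)$ to be random. Suppose that $q(0)$ converges in distribution, and that the integral in (\ref{continuity}) tends to zero in probability, for non-random $K,L,D$. Then $\kappa$ is bounded in probability. The left-hand sides of (\ref{main}) and (\ref{continuity}), evaluated conditionally on $\sigma(0)$, thus tend to zero in probability. They never exceed $2$, so they also tend to zero on average. The average of $\Psi[q(0),K,L,D]$ converges, since $q(0)$ enters only through $e^{iu(0)\cdot q(0)}$. Pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution (L\'evy's theorem), and we obtain:

\begin{corollary}
Let $\beta<\infty$. Suppose that $q(0)$ converges in distribution to $Q(0)$, and that $K_N,L_N,D_N$ converge in $L^1[0,\tau]$ to non-random limits $K,L,D$ (for $D_N$, in probability over the initial state). Then the joint distribution of $q$ at any finite set of times in $[0,\tau]$ converges to that of the process (\ref{OU}).
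\end{corollary}

This is the main result of \cite{ccv}, where the existence of these limits is presupposed. To see that the coefficients are the same, let site averages converge to $\bra\cdots\ket_{\xi,\theta}$ and abbreviate $y^*(t)=\tanh\beta[\xi\cdot Am^*(t)+\theta]$. Inserting the definition of $\sigma_j^*$ into (\ref{LD}) gives
\begin{align*}
L(t)&=I-\beta\big\bra\xi\xi^\dag[1-y^*(t)^2]\big\ket_{\xi,\theta}\,A,\\
D(t)&=\bra\xi\xi^\dag\ket_{\xi,\theta}
-e^{-t}\lim_{N\to\infty}\frac1N\sum_j\xi_j\xi_j^\dag\sigma_j(0)y_j^*(t)
-\int_0^t\!ds\;e^{s-t}\bra\xi\xi^\dag y^*(s)y^*(t)\ket_{\xi,\theta},
\end{align*}
while $K$ is the limit of (\ref{K}). The distribution ${\cal P}_t$ of (\ref{OU}) solves, in the weak sense, the Fokker-Planck equation of that process,
\[
\partial_t{\cal P}_t=\sum_\mu\frac{\partial}{\partial q_\mu}\big\{{\cal P}_t\,[K+Lq]_\mu\big\}
+\sum_{\mu\nu}D_{\mu\nu}\frac{\partial^2{\cal P}_t}{\partial q_\mu\partial q_\nu}.
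\]
If $Q(0)$ is Gaussian or non-random, with mean $\bar q(0)$ and covariance $\Xi(0)$, then (\ref{OU}) shows that ${\cal P}_t$ is Gaussian, with mean and covariance
\begin{align}
\bar q(t)&=G(t)\Big\{\bar q(0)-\int_0^t\!ds\;G^{-1}(s)K(s)\Big\},
\label{mean}\\
\Xi(t)&=G(t)\Big\{\Xi(0)+2\int_0^t\!ds\;G^{-1}(s)D(s)[G^{-1}(s)]^\dag\Big\}G^\dag(t).
\label{covariance}
\end{align}

\subsection{Stationary States and Probability Currents}

For completeness we recover the detailed balance criterion of \cite{ccv} for the limiting process. Let $\xi$ be uniformly distributed and let $m^*$ be a fixed point of (\ref{meanfield}). As $t\to\infty$ the diffusion matrix tends to the positive definite matrix $D=\bra\xi\xi^\dag[1-(y^*)^2]\ket_{\xi,\theta}$, and $L=I-\beta DA$. Suppose that all eigenvalues of $L$ have positive real part. With these constant coefficients the stationary density ${\cal P}$ is Gaussian, with mean $-L^{-1}K$ and with covariance the unique solution of $L\Xi+\Xi L^\dag=2D$.

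The stationary current is ${\cal P}(q)[D\Xi^{-1}-L](q+L^{-1}K)$. It vanishes precisely when
\[
\Xi=L^{-1}D=[D^{-1}-\beta A]^{-1}.
\]
For $\beta>0$ this forces $A$ to be symmetric. Conversely, if $A$ is symmetric then so is $L^{-1}D$, which therefore solves the equation for $\Xi$, and the current vanishes.

\section{Application to Randomly Drawn Patterns}

\subsection{The Frozen Correction}

For random patterns $K_N$ is a normalised sum of independent variables, and it need not converge along a given realisation. It should then be kept at its finite $N$ value, which Theorem 1 allows us to do.

Let the triples $(\xi_j,\theta_j,\sigma_j(0))$ be independent and identically distributed, let $\bra\cdots\ket_{\xi,\theta}$ refer to their distribution, and let $m^*(0)$ be the expectation of $\xi_j\sigma_j(0)$. This includes the pattern statistics, the threshold distributions and the initial conditions used in \cite{ccv}. Let $L$ and $D$ be the expectations of $L_N$ and $D_N$, which are given by the formulae of Section 3.2. Each of $q(0)$, $K_N(t)$, $\sqrt N[L_N-L](t)$ and $\sqrt N[D_N-D](t)$ is $N^{-1/2}$ times a sum of $N$ independent, centred and uniformly bounded terms. Their sixth moments are thus bounded uniformly in $N$ and $t$. By Minkowski's inequality, so is the sixth moment of
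\[
Y_N=\kappa+\sqrt N\int_0^\tau\!dt\,\{|L_N-L|+|D_N-D|\}.
\]
The errors (\ref{main}) and (\ref{continuity}), with $K=K_N$, add up to at most $CY_N^2/\sqrt N$. This has expectation $\order(N^{-1/2})$. Its cube has expectation $\order(N^{-3/2})$, which is summable over $N$. Hence:

\begin{corollary}
For $\beta<\infty$ and independent, identically distributed triples as above,
\[
\Big|\big\bra e^{i\sum_\ell k_\ell\cdot q(t_\ell)}\big\ket-\Psi[q(0),K_N,L,D]\Big|
\]
has expectation $\order(N^{-1/2})$, and tends to zero for almost every realisation of the triples.
\end{corollary}

One may also average over the initial spins at fixed patterns and thresholds; denote this by $\bra\cdots\ket_0$. The average of $e^{iu(0)\cdot q(0)}$ factorises over the sites. Expanding each centred factor to second order shows that it equals $\exp\{iu(0)\cdot\bar q(0)-\frac12u(0)\cdot\Xi(0)u(0)\}+\order(N^{-1/2})$, where
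\[
\bar q(0)=\bra q(0)\ket_0,\qquad
\Xi(0)=\frac1N\sum_j\xi_j\xi_j^\dag\big[1-\bra\sigma_j(0)\ket_0^2\big].
\]
The approximating process is then Gaussian, with moments (\ref{mean},\ref{covariance}) and $K=K_N$.

\subsection{Noiseless Neurons}

At zero temperature $\tanh\beta h$ is replaced by $\sgn h$. Suppose that $m^*$ is a continuously differentiable solution of (\ref{meanfield}) with $|h_j^*(t)|\ge\delta>0$ for all $j$, $N$ and $t\le\tau$. The signs of $h_j$ and $h_j^*$ can then differ only if $|h_j-h_j^*|\ge\delta$, so
\[
|y_j-y_j^*|\le2\min\big\{|h_j-h_j^*|/\delta,\;|h_j-h_j^*|^2/\delta^2\big\}.
\]
This gives (\ref{taylor}) with $\chi_j=0$, and no other estimate used the smoothness of $\tanh$. Under this condition Theorem 1 and both corollaries therefore remain true, with $L_N=I$ and with constants depending on $\delta$ instead of $\beta$.

As an example, take uniformly distributed patterns, zero thresholds and a diagonal $A$ with $A_{11}>0$. Let the products $\xi_j^1\sigma_j(0)$ be independent of each other and of the patterns, with mean $m_0>0$. Then $m^*=(M,0,\ldots,0)$ with $M(t)=1-(1-m_0)e^{-t}$, and we may take $\delta=A_{11}m_0$. Since $y_j^*=\xi_j^1$, we find $D=(1-M)I$ and $K_N=-R$, where $R_1=0$ and $R_\mu=N^{-1/2}\sum_j\xi_j^\mu\xi_j^1$ for $\mu>1$. Equations (\ref{mean},\ref{covariance}) give
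\[
\bar q(t)=M(t)R,\qquad\Xi(t)=[1-M^2(t)]\,I+o(1)
\]
almost surely, in agreement with the zero temperature retrieval formulae of \cite{ccv}.

\section{Discussion}

We have derived the Ornstein-Uhlenbeck description of separable networks with finitely many patterns from the two relations (\ref{square}) and (\ref{wave}). The first bounds all weighted sums of spin deviations. The second turns the master equation into a scalar equation whose remainder involves only such sums. The individual spins, which prevent the overlaps from being Markovian, survive only in the term $X_c/\sqrt N$ of (\ref{eigen}). This is why no further order parameters are needed, and why a continuous threshold distribution costs nothing.

Convergence in path space is not part of the statement in \cite{ccv}, but the same estimates give it in the setting of Corollary 1 with non-random initial states. By Aldous's criterion \cite{aldous}, a sequence of processes is tight in the Skorokhod topology if its initial values and maximal jumps are tight, and if its increments over intervals of length $\eta_N\to0$, starting at arbitrary stopping times, tend to zero in probability. Here $q$ has jumps $\order(N^{-1/2})$ at total rate at most $N$, and drift $-K_N+\order(1+|q|)$. By optional stopping, (\ref{bound}) and the Cauchy-Schwarz inequality, the average modulus of such an increment is at most $C\kappa\sqrt{\eta_N}$ plus the largest integral of $|K_N|$ over an interval of length $\eta_N$. Both terms tend to zero, since $K_N$ converges in $L^1$.

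Our results concern bounded time intervals, as does the general theory of \cite{ccv}. We do not prove the escape time formula given there as an application, which involves times of order $\log N$ and a discontinuity of the zero temperature flow. An extension to such times needs further assumptions. For $p=1$, $A=1$, zero thresholds, $\beta>1$ and $m^*=0$, for instance, the variance (\ref{covariance}) grows like $e^{2(\beta-1)t}$, whereas $q^2\le N$ at all times.

\end{document}
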